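\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ga}{\mathrm{Gamma}}

\title[Degrees of freedom and the number of components]{Degrees of freedom and the
posterior on the number of mixture components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
When a mixture of finite mixtures (MFM) is misspecified, the posterior on the number of
components $K$ typically diverges. We ask what this posterior measures and how quickly
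it moves. For uniform Dirichlet weights, we show that it measures degrees of freedom.
For every dataset, component family, and base measure, the posterior mean of $K$ equals
the effective number of fitted weights, up to a sharp constant factor under a geometric
prior and up to a square-root remainder under a Poisson prior. This yields a Bayesian
version of Lindsay's bound on the number of components, and a nearly sharp oracle bound,
on average over sample sizes, that requires no identifiability. For normal mixtures with
unknown means and variances, we find that $K$ has exact order $(\log n)^2$ on Student-$t$
mixture data under the usual normal--gamma prior, and on Laplace mixture data under the
Richardson--Green hyperprior.
\end{abstract}
\maketitle

\section{Introduction}

The number of components in a mixture model is often reported as a scientific finding,
such as a count of populations or cell types. A standard Bayesian way to infer it is to
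give it a prior. Miller and Harrison (2018) named the resulting model a mixture of finite
mixtures (MFM), and showed that it can be fitted with the algorithms used for Dirichlet
process mixtures. When the component family is correct, the posterior on the number of
components $K$ is consistent under general conditions (Nobile, 1994; Guha et al., 2021).

The component family is rarely correct, however. In their closing discussion, Miller and
Harrison predicted that the posterior on $K$ would then drift to infinity, and called for
further study of misspecification. Cai et al.\ (2021) proved that it does drift to
infinity. This leaves two questions. If $K$ is not estimating a true number of components,
what is it estimating? And how fast does it grow?

Our aim is to answer these questions. The main result is an inequality relating $K$ to the
degrees of freedom $D$ of the fitted weights, a quantity analogous to the trace of the hat
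matrix in regression. If $K$ has a geometric prior with ratio $q$, then
$$(1-\sqrt q)\,\E(K\mid x)\le 1+\E(D\mid x)\le \E(K\mid x),$$
and if $K-1$ has a Poisson prior with mean $\nu$, then
$$0\le \E(K\mid x)-1-\E(D\mid x)\le\sqrt{\nu\,\E(K\mid x)}.$$
These hold for all data $x$, all component families, and all base measures. They reduce
questions about $K$ to questions about dimension. We use this to obtain rates of
divergence, both for general families and for the normal location-scale mixtures that
prompted the prediction.

The rest of this section reviews related work, and Section \ref{s:model} defines the model.
Section \ref{s:df} gives the main inequality. Section \ref{s:general} applies it to general
component families, and Section \ref{s:normal} treats normal mixtures. Section \ref{s:disc}
discusses what remains open.

\subsection{Background: Bounds on the number of components}

\subsubsection*{Maximum likelihood}
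Lindsay (1983) showed that the nonparametric maximum likelihood estimate needs no more
atoms than there are distinct observations. For normal location mixtures, Polyanskiy and Wu
(2020) reduced this to $O(\log n)$ on sub-Gaussian data. See Han et al.\ (2026) for higher
dimensions, and Jiang (2026) for a bound in terms of an effective dimension under random
reweighting. In shape-restricted regression, Meyer and Woodroofe (2000) identified the
dimension of the active face with the degrees of freedom. All of these results concern
optimizers, whereas a posterior draw satisfies no first-order condition.

\subsubsection*{Posterior bounds}
The usual way to bound $K$ is to compare its prior tail with a lower bound on the marginal
likelihood, as in Ghosal et al.\ (2000). Locating one component costs about $\log n$ in log
prior probability, while a geometric prior charges only a constant for an extra one. Thus,
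the method loses a factor of $\log n$, and it can lose a power of $n$ when narrow
components are needed. Ohn and Lin (2023) rule out overestimation by making the prior on
$K$ depend on $n$. Nobile (2004) gave data-free bounds on the posterior probabilities of
individual values of $K$.

\subsubsection*{Approximation}
Lower bounds on $K$ come from the number of components needed to approximate the true
density. Ma et al.\ (2024) determined this for classes of normal location mixtures. When
variances are free, we find behavior resembling Newman's (1964) root-exponential rate for
rational approximation of $|x|$.

\section{Model}\label{s:model}

We study the MFM with Dirichlet parameter $\gamma=1$, the value used by Richardson and
Green (1997) and in all of the examples of Miller and Harrison (2018):
\begin{align*}
&K\sim p_K,\\
&(\pi_1,\dotsc,\pi_k)\sim\mathrm{Dirichlet}_k(1,\dotsc,1)\text{ and }
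 \theta_1,\dotsc,\theta_k\stackrel{\mathrm{iid}}{\sim}H\text{ independently, given }K=k,\\
&X_1,\dotsc,X_n\stackrel{\mathrm{iid}}{\sim}f=\textstyle\sum_{j=1}^K\pi_jf_{\theta_j},
 \text{ given }K,\pi,\theta_{1:K}.
\end{align*}
Here, $\{f_\theta:\theta\in\Theta\}$ is any measurable family of densities, and $p_K$ is
positive on $\{1,2,\dotsc\}$ with finite mean. The base measure $H$ may involve a random
hyperparameter that is independent of $(K,\pi)$. The \emph{geometric} prior is
$p_K(k)=(1-q)q^{k-1}$, and the \emph{Poisson} prior is $K-1\sim\mathrm{Poisson}(\nu)$.

We write $\P$ and $\E$ for the prior, and $\P(\cdot\mid x)$ and $\E(\cdot\mid x)$ for the
posterior given $x=x_{1:n}$. We assume only that $0<p(x)<\infty$. Since $p(x\mid K=k)$ is an
average of the marginal likelihoods of finitely many partitions, it is bounded in $k$, and
so $\E(K\mid x)<\infty$.

\section{Degrees of freedom}\label{s:df}

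Let $\bE$ denote expectation over $\pi$ given $K$, $\theta_{1:K}$, and $x$. Define
\begin{equation}\label{e:D}
D=\sum_{i=1}^n\Big(\bE\big[f(x_i)\big]\;\bE\big[1/f(x_i)\big]-1\Big).
\end{equation}
The first factor is the fitted density at $x_i$. The second is the reciprocal of the density
that would be fitted there, using the same components, if $x_i$ were left out. Thus, $D$ adds
up the relative amounts by which the observations raise their own fitted values. To second
order, it is the trace of the observed information for $\pi$ times the posterior covariance
of $\pi$.

\begin{theorem}\label{t:main}
For any data, component family, and base measure, $0\le D\le K-1$ and
\begin{equation}\label{e:main}
\E\Big(\frac{(K-1-D)^2}{K}\;\Big|\;x\Big)\le
\E\Big(\frac{K\,p_K(K+1)}{p_K(K)}\;\Big|\;x\Big).
\end{equation}
In particular, under the geometric and Poisson priors, respectively,
\begin{gather}
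(1-\sqrt q)\,\E(K\mid x)\le1+\E(D\mid x)\le\E(K\mid x),\label{e:geo}\\
0\le\E(K\mid x)-1-\E(D\mid x)\le\sqrt{\nu\,\E(K\mid x)}.\label{e:poi}
\end{gather}
\end{theorem}

Proofs are given in Appendix \ref{s:proofs}. The quantity $K-1-D$ measures the number of
directions in which the data leave the weights undetermined. Under the Poisson prior, for
which Miller and Harrison found a stick-breaking representation, these directions are a
vanishing fraction of the total whenever $K$ is large.

\subsection{Bounds on the degrees of freedom}

Let $x_{-i}$ denote the data without $x_i$, and let
$$p_{\mathrm{loo}}=\sum_{i=1}^n\log\frac{\E(f(x_i)\mid x)}{p(x_i\mid x_{-i})}$$
be the usual leave-one-out effective number of parameters (Gelman et al., 2014).

\begin{theorem}\label{t:D}
The following hold for any data, component family, and base measure.
\begin{enumerate}
\item[(a)] $\E(D\mid x)\le p_{\mathrm{loo}}/\log2$.
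\item[(b)] If the vectors $(f_\theta(x_1),\dotsc,f_\theta(x_n))$, $\theta\in\Theta$, span a
space of dimension $m$, then $D\le m$.
\item[(c)] Let $\Theta_0\subset\Theta$ be measurable, and let
$N=\#\{j:\theta_j\notin\Theta_0\}$. Suppose there is an $m$-dimensional space $V\subset\R^n$
such that for each $\theta\in\Theta_0$, some $v\in V$ satisfies
$|f_\theta(x_i)-v_i|\le p(x_i\mid x_{-i})/n^2$ for all $i$. Then, for a universal constant $C$,
$$\E(D\mid x)\le C\big(m+1+\E(\min\{N,n\}\mid x)\big).$$
\end{enumerate}
\end{theorem}

Under the geometric prior, part (b) gives $\E(K\mid x)\le(m+1)/(1-\sqrt q)$. Since $m$ is at
most the number of distinct observations, this is a Bayesian counterpart of Lindsay's bound.
It also shows that for binomial and latent class mixtures, no data sequence can make the
posterior on $K$ diverge.

\subsection{Sharpness}

Let $f_\theta$ be the point mass at $\theta\in\{0,\dotsc,m\}$, with $H(\{j\})=\varepsilon$ for
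$j\ge1$. Let the data contain each of $1,\dotsc,m$ once, the rest being zeros. As
$\varepsilon\to0$ and then $n\to\infty$, a Dirichlet integral gives $D\to m$ and
$$\P(K=k\mid x)\propto p_K(k)\,\frac{k!}{(k-m)!}\,\frac{(k-1)!}{(k-1-m)!},\qquad k>m.$$
For large $m$, this concentrates near $m/(1-\sqrt q)$ in the geometric case and near
$m+\sqrt{\nu m}$ in the Poisson case. Hence, the constants in Equations \ref{e:geo} and
\ref{e:poi} cannot be improved.

\section{Asymptotics for general component families}\label{s:general}

From now on, $p_K$ is geometric and $X=(X_1,\dotsc,X_n)$ is an i.i.d.\ sample from a density
$f_0$. We say that an event holds \emph{with high probability} if its posterior probability
tends to $1$ in $f_0$-probability. Constants $c,C>0$ may change from line to line, and may
depend on the model and $f_0$, but not on $n$. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and let
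$$R(t)=-\log\P\big(h^2(f,f_0)\le1/t\big).$$

The usual argument bounds $K$ by a multiple of $R$. Theorem \ref{t:main} allows us to use, in
effect, the derivative of $R$ with respect to $\log t$ instead.

\begin{theorem}\label{t:avg}
Suppose that for some $B>0$, $R(t)\le(\log t)^B$ for all large $t$, and
$h^2(f,f_0)\le(\log n)^B/n$ with high probability. Then there are numbers $k_n\ge0$ such that
$K\le k_n$ with high probability and, for all large $T$,
$$\frac1{\log T}\sum_{3\le n\le T}\frac{k_n}{n}\le
C\Big(1+\frac{R(T^2)}{\log T}\Big)\log\log T.$$
\end{theorem}

To interpret this, let $\kappa(t)$ be the least number of components of a mixture $g$ with
$h^2(g,f_0)\le1/t$. Roughly, $\kappa(n)$ components suffice to imitate $f_0$ in samples of
size $n$.

\begin{corollary}\label{c:oracle}
Let $\Theta\subset\R^\ell$ be bounded. Suppose that
$h(f_\theta,f_{\theta'})\le C|\theta-\theta'|^c$, and that $H$ gives mass at least
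$c\varepsilon^C$ to each ball of radius $\varepsilon\le1$ centered in $\Theta$. If $\kappa(t)$ is
bounded by a power of $\log t$, then with high probability,
$$\kappa\big(n/(\log n)^C\big)\le K\le k_n,\qquad\text{where}\qquad
\frac1{\log T}\sum_{3\le n\le T}\frac{k_n}n\le C\kappa(T^3)\log\log T$$
for all large $T$.
\end{corollary}

For instance, if $\kappa(t)=(\log t)^{s+o(1)}$, then $K=(\log n)^{s+o(1)}$ along a set of sample
sizes of logarithmic density one. The family need not be identifiable or differentiable. The
corollary covers multivariate normal, Student-$t$, and skew-normal components with unknown
locations and scale matrices, on compact parameter sets.

\section{Asymptotics for normal mixtures}\label{s:normal}

Now let $f_\theta(x)=\N(x\mid\mu,\lambda^{-1})$, with $\mu\sim\N(\mu_0,\sigma_0^2)$ and
$\lambda\sim\Ga(a,b)$ independently. The rate $b$ is either fixed, or is shared by the
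components and given a hyperprior $b\sim\Ga(a_0,b_0)$, as in Richardson and Green (1997). The
parameter space is not truncated, and the remaining hyperparameters do not depend on the data.

We suppose that there really are $k_0$ groups, but that each is a scale mixture of normals
(Andrews and Mallows, 1974):
\begin{equation}\label{e:f0}
f_0(x)=\sum_{s=1}^{k_0}w_s\int\N(x\mid m_s,\lambda^{-1})\,Q_s(d\lambda),\qquad
\int(\lambda^\eta+\lambda^{-\eta})\,Q_s(d\lambda)<\infty,
\end{equation}
for some $\eta\in(0,1/2]$. For a point $m\in\R$, put $u(x)=f_0(m+x)+f_0(m-x)$. We say that $f_0$
has a \emph{cusp} or a \emph{power tail}, respectively, if for some $m$, $c_1\ne0$, and $\xi>0$,
\begin{align*}
u(x)&=c_0+c_1x^\alpha\big(1+O(x^\xi)\big)\text{ as }x\downarrow0,\text{ with }0<\alpha<2,
 \quad\text{or}\\
u(x)&=c_1x^\alpha\big(1+O(x^{-\xi})\big)\text{ as }x\to\infty,\text{ with }\alpha<-1.
\end{align*}

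\begin{theorem}\label{t:normal}
Let $f_0$ satisfy Equation \ref{e:f0} and have a cusp or a power tail. Under either prior,
$K\ge c(\log n)^2$ with high probability. Further, the following hold with high probability.
\begin{enumerate}
\item[(i)] If $b$ is fixed and $\int e^{\eta\lambda}dQ_s<\infty$ for all $s$, then
$K\le C(\log n)^2$.
\item[(ii)] If $b$ has the hyperprior and $f_0$ has a cusp, then $K\le C(\log n)^2$.
\item[(iii)] If $b$ is fixed and $\int e^{\eta/\lambda}dQ_s<\infty$ for all $s$, then
$K\le C(\log n)^7$.
\item[(iv)] If $b$ has the hyperprior, then $K\le k_n$, where the average of $k_n$ in Theorem
\ref{t:avg} is at most $C(\log T)^2\log\log T$.
\end{enumerate}
\end{theorem}

Part (i) gives the exact order for mixtures of Student-$t$ or Cauchy distributions. Part (ii)
gives it for mixtures of Laplace distributions, the example simulated by Cai et al.\ (2021).
In both cases, the usual argument gives $(\log n)^3$. Part (iii) covers Laplace mixtures with
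fixed $b$. There, a cusp calls for precisions that are powers of $n$, which have exponentially
small prior probability, so the usual argument bounds $K$ only by a power of $n$.

The lower bound rests on the following fact about approximation.

\begin{proposition}\label{p:lower}
Suppose $f_0$ has a cusp or a power tail. For all small $\varepsilon$, any linear combination
of $k$ normal densities within $L^1$ distance $\varepsilon$ of $f_0$ has
$k\ge c\log^2(1/\varepsilon)$.
\end{proposition}

\section{Discussion}\label{s:disc}

The posterior on $K$ has an interpretation that survives misspecification: it reports how many
weights the data determine. This need not be a number of populations. It can also grow very
slowly, so stability of the posterior over a moderate range of sample sizes is weak evidence
that the component family is correct.

Our results have three main limitations. First, they assume $\gamma=1$, which makes the prior
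density of the weights constant up to the boundary of the simplex. Second, Theorem \ref{t:avg}
controls $K$ only on average over $n$, and loses a factor of $\log\log n$. Third, the bounds in
parts (iii) and (iv) of Theorem \ref{t:normal} do not match the lower bound. We expect the order
to be $(\log n)^2$ there as well, but have not proved it.

\appendix

\section{Some standard facts}

\noindent\textbf{(F1)} Linear images of log-concave distributions are log-concave (Pr\'ekopa,
1973). If $Y\ge0$ is log-concave, then $\E Y^2\le2(\E Y)^2$, and if it has density $\rho$, then
$\rho(0+)\,\E Y\le1$. Both hold because the hazard rate is nondecreasing (Barlow and Proschan,
1975).

\smallskip\noindent\textbf{(F2)} If $W$ is real and log-concave, and $p>-1$, $p\ne0$, then
$(\E|W|^p)^{1/p}$ and $\E|W|$ agree up to factors depending only on $p$ (Borell, 1974;
Gu\'edon, 1999).

\smallskip\noindent\textbf{(F3)} Consider a density proportional to $e^{-V}$ on a bounded open
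convex set, with $V$ smooth and convex. If $(\partial_vg)^2\le w\,\partial_v^2V$ at every point
and for every direction $v$, where $w$ is a nonnegative function, then $\Var g\le\E w$ (Brascamp
and Lieb, 1976). A singular Hessian is handled by adding $\varepsilon|\cdot|^2$ to $V$.

\smallskip\noindent\textbf{(F4)} A nonzero linear combination of $k$ normal densities with
distinct variances has at most $2(k-1)$ real zeros (Kalai et al., 2010). Sign changes persist
under small perturbations. Hence, there are at most $2k$ sign changes even if some variances
coincide or one term is a constant.

\smallskip\noindent\textbf{(F5)} Suppose that, with probability tending to $1$,
\begin{equation}\label{e:evid}
p(X)\ge e^{-r_n}\textstyle\prod_if_0(X_i),
\end{equation}
where $f_0$ may depend on $n$. Likelihood ratios have mean at most one, so for nonnegative
functions $W_n$ of the parameters, $\E(W_n\mid X)=O_P(e^{r_n}\E W_n)$. If also
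$1+r_n=o(n\varepsilon_n^2)$, and a set of densities is covered by $\exp(o(n\varepsilon_n^2))$
Hellinger balls of radius $\varepsilon_n/4$, then the part of that set where
$h(f,f_0)>\varepsilon_n$ has vanishing posterior probability (Ghosal et al., 2000).

Equation \ref{e:evid} holds whenever the prior dominates $2e^{-r_n}\Pi'$ for a probability
measure $\Pi'$ with $\int h^2(f,f_0)\,d\Pi'=o(1/n)$. Indeed, $\int f^{\otimes n}d\Pi'$ is then at
Hellinger distance $o(1)$ from $f_0^{\otimes n}$. In particular, it holds with $r_n=R(n^2)+1$.

\section{Proofs}\label{s:proofs}

We begin with an inequality comparing an average over a simplex with the averages over its
facets. The identity in its proof is an integrated form of Micchelli's (1980) recurrence for
simplex splines.

\begin{proposition}\label{p:facet}
Let $k\ge2$. Let $\Lambda$ be continuous and log-concave on the simplex of $k$ weights, and
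positive and $C^1$ in its interior. Let $z$ be its average over the simplex, and $z_j$ its
average over the facet $\{\pi_j=0\}$. Let $\bE$ denote expectation under the density proportional
to $\Lambda$, and put $\bar\pi=\bE\pi$ and $D=\bE[(\bar\pi-\pi)\cdot\nabla\log\Lambda(\pi)]$. Then
$0\le D\le k-1$ and
$$z\,(k-1-D)^2\le(k-1)\sum_{j=1}^kz_j.$$
\end{proposition}

\begin{proof}
By concavity, the integrand defining $D$ is at least $\log\Lambda(\bar\pi)-\log\Lambda(\pi)$. So it
is bounded below, and $D\ge0$ by Jensen's inequality.

A uniform point of the simplex can be written as $\pi=\bar\pi+s(v-\bar\pi)$, where facet $j$ is
chosen with probability $\bar\pi_j$, $v$ is uniform on that facet, and $s$ has density
$(k-1)s^{k-2}$ on $(0,1)$. Along each ray,
$$s^{k-2}\big[(k-1)\Lambda+(\pi-\bar\pi)\cdot\nabla\Lambda\big]=\frac{d}{ds}\big(s^{k-1}\Lambda\big).$$
Integrating, and writing $\rho_j=(k-1)z_j/z$, we obtain
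$$k-1-D=\sum_j\bar\pi_j\rho_j\ge0.$$

Now, $\rho_j$ is the marginal density of $\pi_j$ at zero, so $\bar\pi_j\rho_j\le1$ by (F1).
Therefore, by Cauchy--Schwarz and $\sum_j\bar\pi_j=1$,
\[k-1-D\le\sum_j\sqrt{\bar\pi_j\rho_j}\le\Big(\sum_j\rho_j\Big)^{1/2}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
When $K=1$, we have $D=0$. For $k\ge2$, fix $\theta_{1:k}$ and take
$\Lambda(\pi)=\prod_if(x_i)$. This either vanishes identically, which has posterior probability
zero, or satisfies the conditions of Proposition \ref{p:facet}. The two definitions of $D$ agree,
since $(\bar\pi-\pi)\cdot\nabla\log\Lambda=\sum_i(\bE f(x_i)/f(x_i)-1)$.

Let $Z_k=p(x\mid K=k)$. Under the prior on $\theta_{1:k}$, $z$ has mean $Z_k$ and each $z_j$ has
mean $Z_{k-1}$. Hence,
$$Z_k\,\E\big((k-1-D)^2\mid K=k,x\big)\le k(k-1)Z_{k-1}.$$
Multiplying by $p_K(k)/(k\,p(x))$ and summing gives Equation \ref{e:main}. Its right-hand side is
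$q\,\E(K\mid x)$ in the geometric case and $\nu$ in the Poisson case. Equations \ref{e:geo} and
\ref{e:poi} follow by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:D}]
Fix $K$ and $\theta_{1:K}$, let $\bar f=\bE f$, and let $d_i$ be the $i$th term of $D$. Let $M_p$
be the $p$th moment of $f(x_i)$ under the posterior on $\pi$ that omits $x_i$. That posterior is
log-concave, and $\bE f(x_i)^p=M_{p+1}/M_1$. Thus, $d_i=M_2/M_1^2-1\in[0,1]$ by (F1). In
particular, $D\le n$.

(a) Since $d_i\in[0,1]$,
$$d_i\log2\le\log(1+d_i)=\log\bE f(x_i)+\log\bE[1/f(x_i)].$$
Take posterior expectations, apply Jensen's inequality to both terms, and use
\begin{equation}\label{e:inv}
\E\big(1/f(x_i)\mid x\big)\le1/p(x_i\mid x_{-i}),
\end{equation}
which follows from Bayes' rule.

(b) The vector $y=(f(x_i))_i$ ranges over a convex set of dimension $m'\le m$. On this set it has
a log-concave prior density $\varphi$ and a log-concave posterior density
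$\rho\propto\varphi\Lambda$. Let $\bar y=\bE y$. Integration by parts along rays from $\bar y$, as in
Proposition \ref{p:facet}, gives $\bE[(\bar y-y)\cdot\nabla\log\rho]\le m'$. The left-hand side is
$D+\bE[(\bar y-y)\cdot\nabla\log\varphi]$, and the last term is nonnegative by concavity and
Jensen's inequality.

(c) Let $Y_i=f(x_i)/\bar f(x_i)$, which is log-concave with mean one. By (F1) and (F2),
$\bE Y_i^{-3/2}=(M_2/M_1)^{3/2}M_{-1/2}/M_1\le C$. By H\"older's inequality and (F2),
$$d_i=\bE\big[(Y_i-1)^2/Y_i\big]\le(\bE|Y_i-1|^6)^{1/3}(\bE Y_i^{-3/2})^{2/3}\le C\Var Y_i.$$
The second derivative of $-\log\Lambda$ in direction $v$ is $\sum_i(\partial_vY_i)^2/Y_i^2$. So for a
unit vector $e\in\R^n$, Cauchy--Schwarz, (F3), and (F1) give
$\Var(e\cdot Y)\le\sum_ie_i^2\,\bE Y_i^2\le2$. Consequently, for any subspace $W\subset\R^n$,
$$\sum_i\Var Y_i\le2\dim W+\bE\dist(Y,W)^2.$$

To choose $W$, add to $V$ the $N$ vectors $(f_{\theta_j}(x_i))_i$ with $\theta_j\notin\Theta_0$, and
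divide coordinate $i$ by $\bar f(x_i)$. Then $\dim W\le m+N$ and
$$\dist(Y,W)\le\zeta:=n^{-2}\sum_ip(x_i\mid x_{-i})/\bar f(x_i).$$
Thus, $D\le C(m+N+1)$ when $\zeta\le1$. By Jensen's inequality and Equation \ref{e:inv},
$\P(\zeta>1\mid x)\le1/n$. Since $D\le n$ always, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:avg}]
Abbreviate $h^2=h^2(f,f_0)$. We apply Proposition \ref{p:facet} with $\Lambda=e^{-th^2}$, which is
log-concave in $\pi$. Writing $\bar f=\bE f$ and $Y=f(x)/\bar f(x)$, the corresponding $D$ is
$$D=t\int\sqrt{f_0\bar f}\;\,\bE\big[(1-Y)Y^{-1/2}\big].$$
Since $\bE Y=1$, H\"older's inequality and (F2) give
\begin{align*}
\bE[(1-Y)Y^{-1/2}]&=\bE[(1-Y)(Y^{-1/2}-1)]\le\bE[(1-Y)^2Y^{-1/2}]\\
&\le(\bE|1-Y|^6)^{1/3}(\bE Y^{-3/4})^{2/3}\le C(\bE|1-Y|)^2.
\end{align*}
By Cauchy--Schwarz, $(\bE|1-Y|)^2\le4\,\bE(1-\sqrt Y)^2=8(1-\bE\sqrt Y)$. Meanwhile,
$\bE(\sqrt f-\sqrt{f_0})^2\ge2\sqrt{f_0\bar f}\,(1-\bE\sqrt Y)$. Therefore, $D\le Ct\,\bE h^2$.

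Let $J(s,t)=\log\E e^{sK-th^2}$ and $s_0=\frac12\log(1/q)$. For $s\in[0,s_0]$, the factor $e^{sK}$
changes $p_K$ to a geometric prior with ratio at most $\sqrt q$. The proof of Equation \ref{e:geo}
applies to the present $\Lambda$, and gives
$$\partial_sJ\le C_1(1-t\,\partial_tJ)$$
for a constant $C_1$. Equivalently, $\frac d{ds}J(s,te^{C_1s})\le C_1$. With $A=e^{C_1s_0}$, it
follows that
\begin{equation}\label{e:tilt}
\E e^{s_0K-Ath^2}\le A\,\E e^{-th^2}\qquad\text{for all }t>0.
\end{equation}

Let $F(t)=-J(0,t)$. It is nondecreasing and concave, with $F(0)=0$ and $F\le1+R$. Put
$M_n=(\log n)^{B+1}$. Let $\Pi'$ be the prior reweighted by $e^{-th^2}$, with $t=nM_n$. The prior
dominates $e^{-F(t)}\Pi'$, and $\int h^2d\Pi'=F'(t)\le F(t)/t=o(1/n)$. So Equation \ref{e:evid}
holds with $r_n=F(nM_n)+1$. On the other hand, Equation \ref{e:tilt} gives
$$\P(K>k,\ h^2\le M_n/n)\le eA\exp\big(-s_0k-F(n/(AM_n))\big).$$
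By (F5), $K\le k_n$ with high probability, where
$$s_0k_n=F(nM_n)-F\big(n/(AM_n)\big)+\log\log n.$$

For $n\le T$, a given $t$ belongs to $[n/(AM_n),nM_n]$ only if $t/M_T\le n\le AM_Tt$. The sum of
$1/n$ over such $n$ is at most $C\log\log T$. Integrating against $dF(t)$, we get
$\sum_{3\le n\le T}k_n/n\le C(F(TM_T)+\log T)\log\log T$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:oracle}]
Take a mixture attaining $\kappa(4t)$. Moving its parameters and weights by at most $t^{-C}$ keeps
$h^2\le1/t$, so $R(t)\le C\kappa(4t)\log t$. By (F5), $K\le(\log n)^C$ with high probability.
Mixtures of $k\le n$ components are covered by $n^{Ck}$ Hellinger balls of radius $1/n$, so (F5)
also gives $h^2\le(\log n)^C/n$ with high probability. This implies the lower bound, and Theorem
\ref{t:avg} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
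We compare the given approximation with one obtained from the trapezoidal rule, as used for power
functions by Beylkin and Monz\'on (2010), and count sign changes.

Set $c_0=0$ in the tail case. Let $\beta=-\alpha/2$ and
$\psi(y)=e^{\beta y}(\exp(-e^y)-I(\beta<0))$. Then $|\psi(y)|\le Ce^{-c|y|}$ and
$\int\psi(y)e^{i\omega y}dy=\Gamma(\beta+i\omega)$. By Poisson summation and Stirling's formula,
uniformly in $y$ as $\delta\to0$,
$$\delta\sum_{j\in\mathbb Z}\psi(y-j\delta)=\Gamma(\beta)
+2B_\delta\big[\cos(2\pi y/\delta-\phi_\delta)+o(1)\big],$$
where $\phi_\delta$ is a phase and $B_\delta=|\Gamma(\beta+2\pi i/\delta)|=e^{-(\pi^2+o(1))/\delta}$.

Let $U$ be large, and put $\delta=A/U$ for a constant $A$. Let $\mathcal I=[-2U,-U]$ for a cusp and
$\mathcal I=[U,2U]$ for a tail. Define
$$v(x)=c_0+\frac{c_1\delta}{\Gamma(\beta)}\,|x|^\alpha
\sum_{j:\ \dist(j\delta,\mathcal I)\le U/4}\psi(\log x^2-j\delta).$$
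This is a constant plus a linear combination of at most $3U/(2\delta)+1$ centered normal densities.
When $\log x^2\in\mathcal I$, the omitted terms and the relative error in the expansion of $u$ are
$O(e^{-cU})$. This is $o(B_\delta)$ if $A$ is large enough, and then
$$v(x)-u(x)=\frac{2c_1B_\delta}{\Gamma(\beta)}\,|x|^\alpha
\big[\cos(2\pi\log(x^2)/\delta-\phi_\delta)+o(1)\big].$$
Thus, $v-u$ alternates in sign on at least $2U/\delta-2$ disjoint intervals of $(0,\infty)$, and
$\int|v-u|\ge e^{-CU}$ on each. Choose $U=c\log(1/\varepsilon)$ so that $e^{-CU}>\varepsilon$.

Let $g$ be the given combination, and let $\tilde g(x)=g(m+x)+g(m-x)$. Since
$\int_0^\infty|\tilde g-u|\le\varepsilon$, each interval contains a point where $v-\tilde g$ has the
sign of $v-u$. Being even, $v-\tilde g$ changes sign at least $4U/\delta-6$ times on $\R$. By (F4),
$$4U/\delta-6\le2\big(2k+3U/(2\delta)+2\big),$$
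that is, $4k\ge U^2/A-10$.
\end{proof}

For the rest of the paper, $L=\log n$ and $S=\{m_1,\dotsc,m_{k_0}\}$. A \emph{cell} is a set of
parameters $\{(\mu,\lambda):\mu\in I,\ \lambda_0\le\lambda\le2\lambda_0\}$, where $I$ is a closed
interval of length $\sqrt{L/\lambda_0}$.

\begin{proposition}\label{p:cell}
For each $A$, there is $C$ with the following property. For every cell, there is a space of
functions of dimension at most $CL$ that approximates each $f_\theta$ in the cell within $n^{-A}$ in
$L^1$ and within $n^{-A}\sqrt{\lambda_0}$ uniformly. Any mixture over the cell with mass at most one
is approximated, with twice these errors, by a mixture of the same mass having at most $CL$ atoms,
taken from its support.
\end{proposition}

\begin{proof}
Translate and rescale so that $\lambda_0=1$ and $0\in I$. For large $C_1$, the part of $f_\theta$
outside $|x|\le C_1\sqrt L$ is within half the stated errors of zero. On the complex disc of radius
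$2C_1\sqrt L$, we have $|f_\theta|\le n^{4C_1^2}$. By Cauchy's estimates, the Taylor polynomial of
degree $\lfloor CL\rfloor$, restricted to $|x|\le C_1\sqrt L$, has the required accuracy when $C$ is
large. For the last statement, apply Carath\'eodory's theorem to the Taylor coefficients.
\end{proof}

We refer to the last step as \emph{compression}.

\begin{proof}[Proof of Theorem \ref{t:normal}]
\emph{Approximation.} Restrict each $Q_s$ to $[n^{-C},n^C]$, compress each of the resulting $O(L)$
dyadic ranges, and renormalize. This gives a mixture $f_1$ with at most $CL^2$ components, all
centered in $S$, such that $\|f_1-f_0\|_1\le n^{-2}/2$. In case (i), we can also arrange that all
precisions are at most $CL$. With probability tending to $1$, all $|X_i|\le n^C$.

\smallskip\emph{Contraction in cases (i), (ii), and (iv).} The prior density at each atom of $f_1$
is at least $n^{-C}$. Under the hyperprior, this holds after restricting $b$ to a suitable interval
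$[n^{-C'},2n^{-C'}]$. Perturbing the atoms and weights by $n^{-C}$ shows that $R(n^2)\le CL^3$.

Consider the set where $K\le L^4$ and all $|\mu_j|,\lambda_j,\lambda_j^{-1}\le e^{L^4}$. Its complement
has prior probability at most $e^{-cL^4}$, and it is covered by $e^{CL^8}$ Hellinger balls of radius
$1/n$. By (F5), with high probability,
\begin{equation}\label{e:contract}
K\le L^4\qquad\text{and}\qquad h^2(f,f_0)\le L^9/n.
\end{equation}
Proposition \ref{p:lower} now gives the lower bound in these cases, and Theorem \ref{t:avg}
gives (iv).

\smallskip\emph{Two observations for fixed $b$.} First, it suffices to bound $\E(K\mid X)$ for every
geometric prior. Indeed, if $\E'$ refers to the prior with ratio $\sqrt q$, convexity of the cumulant
generating function gives $\log\E(e^{s_0K}\mid X)\le s_0\E'(K\mid X)$, and Markov's inequality applies.

Second, by the restaurant process of Miller and Harrison (2018), an observation starts a new cluster
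with probability $V_n(t+1)/V_{n-1}(t)$ when the other $n-1$ observations form $t$ clusters, where
$$V_n(t)=\sum_k\frac{k(k-1)\cdots(k-t+1)}{k(k+1)\cdots(k+n-1)}\,p_K(k).$$
The ratio of term $k+1$ of $V_n(t+1)$ to term $k$ of $V_{n-1}(t)$ is
$qk(k+1)/((k+n-1)(k+n))\ge q/n^2$. Also, $\int f_\theta(x)H(d\theta)\ge c(1+|x|)^{-2a-1}$. Therefore,
\begin{equation}\label{e:pred}
p(X_i\mid X_{-i})\ge n^{-C}\qquad\text{for all }i.
\end{equation}

\smallskip\emph{Proof of (i).} Let $\Theta_0=\{|\mu|\le\sqrt L,\ 1/n\le\lambda\le L\}$. It is covered
by $O(L)$ cells. By Proposition \ref{p:cell} and Equation \ref{e:pred}, Theorem \ref{t:D}(c) applies
with $m\le CL^2$. For some $c$, we have $H(\Theta_0^c)\le n^{-2c}$, and hence
$\E n^{cN}\le\E(1+n^{-c})^K=O(1)$. By (F5) and Jensen's inequality, $cL\,\E(N\mid X)\le CL^3$ with
probability tending to $1$. Equation \ref{e:geo} then gives $\E(K\mid X)\le CL^2$.

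\smallskip\emph{Proof of (ii).} Assume Equation \ref{e:contract}, and let $\delta=n^{-1/9}$, so that
$\|f-f_0\|_1\le\delta^3$. The integrals of $u$ over $[0,\delta/2]$ and $[\delta/2,\delta]$ differ by at
least $c\delta^{1+\alpha}$. For $f(m+x)+f(m-x)$, the corresponding difference is at most
$C\delta^3\max_j\lambda_j^{3/2}$. Since $\alpha<2$, it follows that $\max_j\lambda_j\ge n^{3c_2}$ for
some $c_2>0$. Given everything else, $b\sim\Ga(a_0+aK,\,b_0+\sum_j\lambda_j)$. Thus,
$b\le n^{-2c_2}$ with high probability.

Given such a $b$, the prior probability that $\lambda_j\le n^{c_2}$ is at most $Cn^{-ac_2}$. If instead
$\lambda_j>n^{c_2}$, then $f$ gives mass at least $\pi_j/2$ to an interval of length $2n^{-c_2/2}$. By
Equation \ref{e:f0}, $f_0$ gives mass at most $Cl^{2\eta}$ to any interval of length $l$. Hence,
$\pi_j\le n^{-c_3}$ for some $c_3>0$.

Given $K=k\le L^4$, any $r$ specified weights are all this small with prior probability at most
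$(kn^{-c_3})^r$. Summing over the two possibilities for each component, the prior probability that
$K=k$, $b\le n^{-2c_2}$, and Equation \ref{e:contract} holds is at most
$(Cn^{-ac_2}+kn^{-c_3})^k\le n^{-ck}$. Since $r_n\le CL^3$, (F5) gives $K\le CL^2$.

\smallskip\emph{Contraction for general $Q_s$ and fixed $b$.} Samples from $f_0$ and $f_1$ are at total
variation distance at most $1/n$, so we may assume that the data come from $f_1$. With probability
tending to $1$, $n^{-C}\le f_1(X_i)\le n^C$ for all $i$.

Let $\cost(\theta)=b\lambda+(\mu-\mu_0)^2/(2\sigma_0^2)$. For a positive combination $g$ of $k(g)$ normal
densities with parameters $\theta_j$, define
$$\Psi(g)=\sum_i\log g(X_i)-n\Big(\int g-1\Big)-\sum_j\cost(\theta_j).$$
Normalizing $g$ does not decrease $\Psi$. If all $|\mu_j|,\lambda_j,\lambda_j^{-1}\le n^C$, then integrating
over a neighborhood of the normalized $g$, of radius a suitable negative power of $n$, gives
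\begin{equation}\label{e:Psi}
\log p(X)\ge\Psi(g)-Ck(g)L.
\end{equation}

Let $g$ consist of the components of $f_1$ with $\lambda\le\sqrt n$, together with one wide component of
weight $1/n$ that ensures $g(X_i)\ge n^{-C}$. The omitted mass is at most $Cn^{-\eta/2}$, the total cost is
at most $CL^2\sqrt n$, and $\log(f_1/g)\le CL(1-g/f_1)_+$ at the data points. By Markov's inequality,
Equation \ref{e:evid} holds with $r_n=n^{1-2c_4}$ for some $c_4>0$.

Let $\mathcal F$ be the set where $K\le n^{1-c_4}$, all $|\mu_j|\le n$, and all $\lambda_j\in[e^{-n},n]$. By
(F5), $\P(\mathcal F^c\mid X)\le1/n$ with probability tending to $1$. A grid in $(\pi,\mu,\log\lambda)$ with
$n^{Ck}$ points approximates every $k$-component member of $\mathcal F$ within $n^{-3}$, both uniformly and
in $L^1$. So (F5) gives $h(f,f_0)\le n^{-c}$ with high probability. By Proposition \ref{p:lower}, the lower
bound holds in all remaining cases.

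\smallskip\emph{Proof of (iii).} We show that narrow components far from $S$ are rare, because replacing
them would increase $\Psi$ by too much. Here $f_0$ has exponential tails, so we may assume all
$|X_i|\le CL$.

\emph{Step 1: Posterior draws nearly maximize $\Psi$.} With posterior probability at least $1-C/n$, we have
$f\in\mathcal F$, all $f(X_i)\ge n^{-C}$, and
\begin{equation}\label{e:near}
\Psi(f)\ge\log p(X)-CKL.
\end{equation}
The second claim follows from Equations \ref{e:inv} and \ref{e:pred}. For the third, the integral of
$e^{\cost}$ against $H$ over the range allowed in $\mathcal F$ is at most $n^{C'}$. So Equation \ref{e:near}
fails within $\mathcal F$ with posterior probability at most $\sum_kp_K(k)n^{(C'-C)k}$. Fix $f$ with these
three properties.

\emph{Step 2: Cutting $f$ off away from $S$.} Let $\rho\in[1/n,1]$ be a power of $2$, and put
$\tau=\rho/L^4$ and $d=\rho/(5L^3)$. For $r=\rho/2+(2l-1)d$ with $l=1,\dotsc,\lfloor L^3\rfloor$, let
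$$\chi=I(\dist(\cdot,S)\le r)*\N(0,\tau^2),\qquad \tilde f=\chi f+(1-\chi)f_1.$$
For an integrable $g\ge0$, put
$$G(g)=\sum_i(1-\chi(X_i))\log\frac{g(X_i)}{f_1(X_i)}-n\int(1-\chi)(g-f_1).$$
Since $y^p\le1+p(y-1)$ for $p\in[0,1]$, the variable $e^{G(g)}$ has mean at most one. Apply this to the grid
functions above, each increased by $n^{-3}$ on $[-CL,CL]$, and take a union bound over the grid, $k$, $\rho$,
and $r$. With probability tending to $1$, $G(f)\le CKL$ for all $f\in\mathcal F$ and all these cutoffs. By
concavity of the logarithm,
\begin{equation}\label{e:cut}
\sum_i\log\tilde f(X_i)-n\int\tilde f\ \ge\ \sum_i\log f(X_i)-n-CKL.
\end{equation}

\emph{Step 3: Representing $\tilde f$ by few components.} Call an error \emph{negligible} if it can be made
$O(n^{-A})$, for any prescribed $A$, at the data points and in $L^1$. For a function $\omega$ with values in
$[0,1]$, and any $\sigma>0$,
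$$\big(\omega*\N(0,\sigma^2)\big)(x)\,\N(x\mid\mu,v)=\int\omega(y)\,\N(y\mid\mu,v+\sigma^2)\,
\N\Big(x\,\Big|\,\frac{\sigma^2\mu+vy}{v+\sigma^2},\frac{v\sigma^2}{v+\sigma^2}\Big)dy.$$
All precisions below are at most $n^C$, so the part with $|y-\mu|>C\sqrt{L(v+\sigma^2)}$ is negligible. What
remains is a positive mixture of normals with precision $1/v+1/\sigma^2$. Their means are within $C\sqrt{Lv}$
of $\mu$, and within $C\sigma\sqrt L$ of the support of $\omega$.

Call a component of $f$ \emph{narrow} if $\lambda_j>\tau^{-2}$. Let $E(r)$ be the sum of $\lambda_j$ over narrow
components with $\dist(\mu_j,S)>r$. We build a positive combination $g$ from four parts.
\begin{enumerate}
\item Narrow components with $\dist(\mu_j,S)\le r-d$ are kept, and those with $\dist(\mu_j,S)>r+d$ are
deleted. Since $d=\tau L/5$, this differs negligibly from multiplying them by $\chi$.
\item Each other narrow component is multiplied by $\chi$. The product occupies $O(1)$ cells, and compresses
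to $CL$ components of total cost at most $CL\lambda_j$.
\item The sum of all non-narrow components is multiplied by $\chi$. The product has precisions in
$[\tau^{-2},2\tau^{-2}]$ and means within $2\rho$ of $S$, so it compresses to $CL^5$ components.
\item To represent $(1-\chi)f_1$, let $\chi_j=I(\dist(\cdot,S)\le2^jr)*\N(0,4^j\tau^2)$, and let $j_*=O(L)$ be
the first $j$ with $2^jr\ge L^2$. The function $(1-\chi_{j_*})f_1$ is nonnegative and $O(n^{-A})$ at the data
points, and we drop it. For $j<j_*$, we have $\chi_{j+1}-\chi_j=\omega_j*\N(0,4^j\tau^2)$, where
$$\omega_j=I(\dist(\cdot,S)\le2^{j+1}r)*\N(0,3\cdot4^j\tau^2)-I(\dist(\cdot,S)\le2^jr).$$
This takes values in $[0,1]$ on the shell $2^jr<\dist(\cdot,S)\le2^{j+2}r$ and is uniformly $O(n^{-A})$ elsewhere,
so we restrict it to the shell. The components of $f_1$ are centered in $S$, so those with variance at most
$4^j\tau^2$ contribute negligibly. The products with the others occupy $CL^4$ cells, and compress to $CL^5$
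components for each $j$.
\end{enumerate}
Parts (3) and (4) have at most $CL^6$ components, each of cost at most $C\tau^{-2}$. Thus,
$k(g)\le CKL+CL^6$. Also, $g(X_i)\ge\tilde f(X_i)-O(n^{-A})$ and $\int g\le\int\tilde f+O(n^{-A})$, while
$\tilde f(X_i)\ge n^{-C}$ with $C$ independent of $A$. Taking $A$ large, Equation \ref{e:cut} gives
$$\Psi(g)-\Psi(f)\ge bE(r+d)-CL\big[E(r-d)-E(r+d)\big]-CKL-CL^{14}/\rho^2.$$

\emph{Step 4: Counting.} By Equations \ref{e:Psi} and \ref{e:near}, the left-hand side is at most $CKL^2+CL^7$.
Hence,
$$E(r+d)\le CL\big[E(r-d)-E(r+d)\big]+E_0,\qquad E_0=C(KL^2+L^{14}/\rho^2).$$
We iterate this by the hole-filling device of Widman (1971). It can be rewritten as
$$E(r+d)-E_0\le\frac{CL}{1+CL}\,\big(E(r-d)-E_0\big).$$
Since $E\le n^2$, using all $\lfloor L^3\rfloor$ values of $r$ yields $E(\rho)\le E_0+1$. So the number of narrow
components farther than $\rho$ from $S$ is at most $\tau^2E(\rho)\le C(K\rho^2/L^6+L^6)$.

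Let $\Theta_0=\{\lambda\le n,\ \lambda\min\{\dist(\mu,S),1\}^2\le4L^8\}$. Every component of $f$ outside $\Theta_0$
is counted above for some $\rho$. Summing over $\rho$ gives $N\le CK/L^6+CL^7$.

Within $\Theta_0$, components with $\lambda<n^{-C}$ or $|\mu|>CL+C\sqrt{L/\lambda}$ can be approximated by zero at the
data points. The rest lie in $O(L)$ dyadic ranges of $\lambda$. In each range, the means lie in $O(1)$ intervals of
length at most $CL^5/\sqrt\lambda$. By Proposition \ref{p:cell} and Equation \ref{e:pred}, Theorem \ref{t:D}(c) applies
with $m\le CL^7$. The exceptional event of Step 1 contributes at most $C$ to $\E(\min\{N,n\}\mid X)$. Therefore,
Equation \ref{e:geo} gives
$$\E(K\mid X)\le CL^7+C\,\E(K\mid X)/L^6,$$
and (iii) follows.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions.
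\emph{J. R. Stat. Soc. B} 36, 99--102.

Barlow, R. E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}.
Holt, Rinehart and Winston.

Beylkin, G. and Monz\'on, L. (2010). Approximation by exponential sums revisited.
\emph{Appl. Comput. Harmon. Anal.} 28, 131--149.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Cai, D., Campbell, T., and Broderick, T. (2021). Finite mixture models do not reliably learn the
number of components. \emph{ICML}. arXiv:2007.04470.

Gelman, A., Hwang, J., and Vehtari, A. (2014). Understanding predictive information criteria for
Bayesian models. \emph{Stat. Comput.} 24, 997--1016.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior
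distributions. \emph{Ann. Statist.} 28, 500--531.

Gu\'edon, O. (1999). Kahane--Khinchine type inequalities for negative exponent.
\emph{Mathematika} 46, 165--173.

Guha, A., Ho, N., and Nguyen, X. (2021). On posterior contraction of parameters and
interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27. arXiv:1901.05078.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for
Gaussian mixture models in all dimensions. arXiv:2610.40566.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures.
arXiv:2610.01088.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians.
\emph{STOC}, 553--562.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory.
\emph{Ann. Statist.} 11, 86--94.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures.
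arXiv:2404.08913.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression.
\emph{Ann. Statist.} 28, 1083--1104.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\R^k$.
\emph{Rocky Mountain J. Math.} 10, 485--497.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components.
\emph{J. Amer. Statist. Assoc.} 113, 340--356. arXiv:1502.06241.

Newman, D. J. (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 11--14.

Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis,
Carnegie Mellon University.

Nobile, A. (2004). On the posterior distribution of the number of components in a finite mixture.
\emph{Ann. Statist.} 32, 2044--2073.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of
components. \emph{Bernoulli} 29. arXiv:2007.09284.

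Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood
estimator in mixture models. arXiv:2008.08244.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of
components. \emph{J. R. Stat. Soc. B} 59, 731--792.

Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems.
\emph{Manuscripta Math.} 5, 299--308.
\par}

\end{document}
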